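# Delay Limits of Sequential Offloading at the Extreme Edge: A Sharp π/2 Coding Gain under Exponential Execution Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extreme edge computing (EEC), a requester offloads the segments of a task one at a time to nearby devices, which execute them in parallel. Nabil et al. analyze equal, non-redundant segments and optimize their number. We determine how far the resulting delay can be reduced in their baseline model. In that model, offloading succeeds at a Poisson rate λ that does not depend on packet size, and execution times are independent and exponential with mean proportional to size. Let μ be the execution rate of the whole task and let ρ = λ/μ. As ρ → ∞, the best equal segmentation has mean delay asymptotic to √(2 ln ρ/(λμ)), and unequal or adaptive segment sizes gain exactly a factor √2. Redundancy removes the logarithm. For packets limited to 1/n of the task, we find the exact optimum over all adaptive policies with ideal coding. We then prove that resending the least replicated unfinished segment is within a factor π/2 of this optimum for every n, λ and μ. A matching converse shows that no adaptive uncoded policy has a better universal constant.

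**Index Terms.** Extreme edge computing, task segmentation, replication, coded computing, response delay, lower bounds.

## I. Introduction

Extreme edge computing (EEC) runs latency-sensitive tasks on nearby extreme edge devices (EEDs), such as phones and vehicles. Each EED is slow, so a task must be spread over many of them. However, a requester with one millimeter-wave interface can recruit these workers only one at a time. Communication and computation therefore overlap, and parallelism builds up gradually.

Nabil et al. [1] capture this overlap by combining stochastic geometry with an absorbing continuous-time Markov chain (ACTMC). They divide the task into equal segments, execute each segment once, and show numerically that an intermediate number of segments minimizes the delay. Unequal segment sizes are left as future work.

This optimum is taken over a one-parameter family of policies. A requester could also adapt the segment sizes, resend unfinished work, or send coded packets. The distinction between the last two options matters in EEC. Replication applies to every data-parallel task, whereas exact coding generally needs algebraic structure that inference workloads may lack.

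We quantify all three options in the baseline model of [1]. The model has Poisson offloading at a size-independent rate λ, independent exponential execution times, and abundant workers. With μ the task execution rate and ρ = λ/μ, the contributions are the following.

- **Unequal segments.** As ρ → ∞, the best adaptive partition improves on the best equal segmentation by exactly √2. Every partition has delay at least of order √(ln ρ/(λμ)).
- **The exact optimum.** For packets of at most 1/n of the task, we determine the minimum mean delay under ideal coding. It is of order 1/√(λμ) when n = O(√ρ), so the delay of [1] can be improved by an unbounded factor.
- **A universal guarantee without coding.** A simple replication rule is within π/2 of this minimum for all n, λ and μ.
- **A matching converse.** The constant π/2 cannot be lowered by any uncoded policy, even one that adaptively chooses overlapping packets of different sizes.

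Section II discusses earlier work. Section III treats segmentation without redundancy, and Section IV treats replication and coding. Section V evaluates the bounds, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

The EEC model used here originates in [2] and is extended in [1] to location-aware selection and failures. Sequential distribution with start-up costs is also classical in deterministic divisible load theory [3], where later workers receive smaller loads. We borrow this decreasing profile for the upper bound in Theorem 1.

Redundancy has mostly been studied for workers that can be launched together. Lee et al. [4] show that, for shifted-exponential times, coding gains a factor logarithmic in the number of workers over uncoded and repetition schemes. Peng et al. [5] compare splitting, coding and replication under several service models. Wang et al. [6], Aktaş and Soljanin [7], and Badita et al. [8] launch batches of redundant tasks at chosen instants and trade latency against cost. For a fixed pool of servers, Borst et al. [9] and Koole and Righter [10] prove that replication is optimal under geometric and new-worse-than-used service times, respectively. The case n = 1 of Theorem 2 is in the same spirit.

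The closest schemes are those of Keshtkarjahromi et al. [11], who offload fountain-coded packets to a fixed set of edge helpers. They analyze the coded protocol and compare it, by example and simulation, with round-robin repetition of unfinished packets. Our two redundant policies are the analogues of these schemes. What we add is the exact optimality of the first and the sharp ratio between the two under sequential recruitment. We are not aware of an earlier bound on this ratio, or of a converse for adaptive policies, in this model. Table I summarizes the comparison.

**Table I. Summary of related work**

| Work | Worker recruitment | Execution times | Redundancy |
|---|---|---|---|
| Divisible loads [3] | Sequential | Deterministic | None |
| Straggler mitigation [4]–[8] | In batches | Random | Replication, coding |
| Server pools [9]–[11] | Fixed pool | Random | Replication, coding |
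| Spatiotemporal EEC [1], [2] | Sequential | Exponential | None |
| This work | Sequential | Exponential | None, replication, coding |

## III. The Baseline Delay Analysis

### A. Baseline System Model

The task is the interval $[0,1)$, and the size of a measurable subset is its Lebesgue measure. As in the ACTMC of [1], workers are allocated at the points $S_1<S_2<\cdots$ of a Poisson process of rate $\lambda=p_s/\tau_c$. Here $p_s$ is the offloading success probability and $\tau_c$ is the duration of one attempt. The network geometry enters only through $\lambda$.

At each allocation, the requester gives one packet to a fresh worker or skips the opportunity. A packet of size $x$ given at time $S_i$ is returned at time $S_i+xE_i/\mu$. The $E_i$ are independent unit exponentials, independent of the allocations. Results are returned instantly and only for whole packets. The requester may change a packet whose transmission has not yet succeeded, so each choice can depend on everything observed before the allocation and on independent randomness.

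The response delay $T$ is the time at which the task is complete. We write $\rho=\lambda/\mu$ and $H_n=\sum_{j\le n}1/j$, and $f\sim g$ means $f/g\to1$.

### B. Average Response Delay without Redundancy

Let $T_E$ be the mean delay with $n$ equal segments, minimized over $n$. This is the design of [1].¹ A *partitioning policy* sends pairwise disjoint subsets of the task, with arbitrary and adaptively chosen sizes. Let $T_P$ be the infimum of $\mathbb E T$ over these policies.

**Theorem 1.** As $\rho\to\infty$,
$$T_E\sim\sqrt{\frac{2\ln\rho}{\lambda\mu}},\qquad T_P\sim\sqrt{\frac{\ln\rho}{\lambda\mu}}.$$
The second asymptotic value is attained without feedback by $k=\lceil\sqrt{\rho\ln\rho}\,\rceil$ segments with sizes proportional to $k,k-1,\dots,1$.

*Proof:* See Appendix A.

Thus, unequal sizes help by a constant factor, and adapting them gives no further first-order gain.

¹ We use the per-segment rate $n\mu$ from the system model of [1] and the true mean absorption time. The sojourn vector printed in [1, Theorem 2] is twice the mean holding time in states with two outgoing transitions. That formula gives larger delays, so our comparisons are conservative.

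## IV. Advanced Delay Analysis

### A. Advanced System Model

We now allow redundancy. Since the offloading time does not depend on packet size, we compare policies under a common limit: every packet has size at most $1/n$, for an integer $n\ge1$.

- An *uncoded policy* sends arbitrary measurable subsets, which may overlap. The task is complete when the returned packets cover it. The infimum of $\mathbb ET$ is $T_U(n)$.
- A *coded policy* completes the task when the sizes of the returned packets add up to at least 1. The infimum of $\mathbb ET$ is $T_C(n)$.

The second definition describes an ideal code with no decoding cost. For linear tasks and packets of size $1/n$, it is realized by a code in which any $n$ packets suffice [4]. Covering the task requires total size at least 1, so $T_C(n)\le T_U(n)$.

### B. Average Response Delay with Coding

Let $G_n$ be a sum of $n$ independent unit exponentials, and define
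$$\Lambda(t)=\lambda t-\frac{\rho}{n}\left(1-e^{-n\mu t}\right),\qquad g_n=\frac{\Gamma(n+\frac12)^2}{n\,\Gamma(n)^2}.$$

**Theorem 2.** For all $n,\lambda,\mu$, sending a packet of size $1/n$ at every allocation is optimal among coded policies, and $T_C(n)=\mathbb E\,\Lambda^{-1}(G_n)$. Moreover, $1-\frac1{4n}\le g_n\le1$ and
$$\sqrt{n^2+2\rho g_n}\;\le\;\lambda T_C(n)\;\le\; n+\sqrt{2\rho g_n}.\tag{1}$$

*Proof:* See Appendix B.

### C. Average Response Delay with Replication

The *least-replicated-first* (LRF) policy cuts the task into $n$ equal segments. At each allocation, it sends an unfinished segment with the fewest running copies. It agrees with [1] for the first $n$ allocations and then keeps transmitting. It requires no knowledge of $\lambda$ or $\mu$.

Let $T_L(n)$ be its mean delay, and define
$$s_m=\sum_{j=m}^n\frac1{j^2},\qquad D_m=\frac1{2m}+\sqrt{\Big(1-\frac1{2m}\Big)^2+\frac{2\rho s_m}{n}}.$$

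**Theorem 3.** For all $n,\lambda,\mu$,
$$\lambda T_L(n)\le\sum_{m=1}^nD_m\le\frac\pi2\sqrt{n^2+2\rho\Big(1-\frac1{4n}\Big)}.\tag{2}$$
Consequently, $T_U(n)\le T_L(n)\le\frac\pi2\,T_C(n)$.

*Proof:* See Appendix C.

### D. Lower Bound for Uncoded Policies

The following informal calculation explains the constant. Choose time units so that $\lambda\mu=2$, and suppose there are many segments, each with many copies. Let $W$ be the unfinished fraction and $h$ the completion rate of an unfinished segment. Under LRF, $W'=-hW$ and $h'=2/W$, so $W=\cos^2t$, which vanishes at $t=\pi/2$. Under coding, $W=1-t^2$, which vanishes at $t=1$. The next theorem proves that no uncoded policy is asymptotically faster than the first of these trajectories.

**Theorem 4.** For all $n,\lambda,\mu$,
$$T_U(n)\ge\left(1-2n^{-1/4}\right)\frac{\pi}{\sqrt{2\lambda\mu}}.$$

*Proof:* See Appendix D.

Theorems 1–4 give Table II. Its last row uses $g_1=\pi/4$ and the fact that LRF coincides with the optimal coded policy when $n=1$. Its third and fourth rows, together with Theorem 3, show that
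$$\sup_{n,\lambda,\mu}\frac{T_U(n)}{T_C(n)}=\frac\pi2 .$$

**Table II. Optimal mean delay as ρ → ∞, in units of $1/\sqrt{\lambda\mu}$**

| Policy class | Packet limit | Asymptotic delay |
|---|---|---|
| Equal segments [1] | None | $\sqrt{2\ln\rho}$ |
| Adaptive partitions | None | $\sqrt{\ln\rho}$ |
| Uncoded | $n\to\infty$, $n=o(\sqrt\rho)$ | $\pi/\sqrt2$ |
| Coded | $n\to\infty$, $n=o(\sqrt\rho)$ | $\sqrt2$ |
| Coded or uncoded | $n=1$ | $\sqrt{\pi/2}$ |

The largest improvement over $T_E$ available to these policies is therefore asymptotic to $2\sqrt{(\ln\rho)/\pi}$.

Replication also helps at the packet size preferred by equal segmentation. Appendix A shows that $n=\lceil\sqrt{\rho\ln\rho/2}\,\rceil$ is asymptotically optimal for that design. Since $D_m\le1+\sqrt{2\rho s_m/n}$ and $s_m\le 1/(m-\frac12)$, (2) gives $\lambda T_L(n)\le n+2\sqrt{2\rho}$. At this $n$, LRF asymptotically halves the delay, and by (1) no policy with that packet limit does better.

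### E. Location-Aware Selection and EED Failures

The lower bounds in Theorems 2 and 4 remain valid when the offloading rate varies with the state but never exceeds $\lambda$, as under location-aware selection. They also remain valid when workers fail independently. Indeed, a policy in our model can imitate such a system by skipping allocations at random and ignoring the results of workers whose simulated failure clocks have expired. Its actual delay is at most that of the imitated system.

## V. Numerical Results

Table III evaluates the proved bounds and involves no simulation. We take $\lambda=0.75\ \mathrm{s}^{-1}$, which is close to the default rate for random selection in [1], and two execution rates used there. The first row minimizes the bound (3) of Appendix A over $n$, with $j=n$. The minimizers are $n=13$ and $n=52$.

**Table III. Bounds on the mean response delay, in seconds**

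| Policy | $\mu=0.02$ | $\mu=0.002$ |
|---|---|---|
| Best equal segmentation | ≥ 21.5 | ≥ 78.9 |
| LRF, $n=4$ | ≤ 16.8 | ≤ 47.6 |
| Any coded policy, $n=4$ | ≥ 12.3 | ≥ 35.7 |
| Optimum for $n=1$ | 10.3 to 11.6 | 32.3 to 33.7 |

With four segments and no coding, LRF reduces the optimized baseline delay by at least 21% and 39% in these two cases.

## VI. Conclusion and Future Work

In the baseline EEC model, unequal segments improve the optimized delay by an asymptotic factor √2, whereas redundancy improves it by an unbounded factor. Replication alone achieves the optimal order. At a common packet limit $1/n$, coding adds at most a factor π/2, and this constant is sharp.

The proofs rely on independent exponential execution times. Comparisons across different $n$ also rely on the size-independent offloading time of [1]. The π/2 bound compares policies at the same $n$, so it remains valid if $\lambda$ depends on $n$. Shifted-exponential execution times, finite worker pools, and the exact value of $T_U(n)$ for fixed $n\ge2$ are not settled here.

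## Appendix A: Proof of Theorem 1

Choose time units with $\lambda=1$, and put $\ell=\ln\rho$.

**Equal segments.** With $n$ segments, $T=\max_{i\le n}(S_i+\rho E_i/n)$, so $\mathbb ET\le n+\rho H_n/n$. Taking $n=\lceil\sqrt{\rho\ell/2}\,\rceil$ gives $T_E\le(1+o(1))\sqrt{2\rho\ell}$.

Conversely, consider the segment with the largest $E_i$ among the last $j$. Its index is uniform and independent of the allocations, so
$$\mathbb ET\ge n-\frac{j-1}2+\frac{\rho H_j}{n},\qquad 1\le j\le n.\tag{3}$$
Fix $\eta\in(0,1)$ and take $j=\lceil\eta n\rceil$. If $n\le\sqrt\rho/\ell$, the right side is at least $\ell\sqrt\rho$. Otherwise $H_j\ge(\frac12-o(1))\ell$, and the AM–GM inequality gives $\mathbb ET\ge\sqrt{(2-o(1))(1-\eta)\rho\ell}$, uniformly in $n$. Letting $\eta\to0$ proves the first claim.

**Upper bound on $T_P$.** For the stated sizes, segment $i$ returns at time $S_i+(k+1-i)E_i/L$, where $L=k(k+1)/(2\rho)\ge\ell/2$. This time is at most
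$$|S_i-i|+(k+1)\big(1+(E_i-L)^+/L\big).$$
Apply Doob's inequality to the first term, and bound the maximum of the positive parts by their sum. This gives
$$\mathbb ET\le2\sqrt k+(k+1)\big(1+ke^{-L}/L\big)\sim\sqrt{\rho\ell}.$$

**Lower bound on $T_P$.** Fix $\eta\in(0,\frac12)$, and now put $L=(\frac12-\eta)\ell$ and $t=\sqrt{2(1-\eta)\rho L}$. For each $S_i<t$, let $x_i$ be the size of the packet and let
$$q_i=\exp\big(-(t-S_i)/(\rho x_i)\big).$$
A skipped allocation has $x_i=q_i=0$ and counts as returned.

Given the allocation times and the policy's randomness, $x_i$ is a function of $E_1,\dots,E_{i-1}$. Hence
$$Y=\prod_{S_i<t}\frac{\mathbf 1\{\text{packet } i\text{ returns by } t\}}{1-q_i}$$
has mean 1, and $\mathbb P(Y>\ell)\le1/\ell$. The sum $\sum_{S_i<t}(t-S_i)$ has mean $t^2/2$ and variance $t^3/3$. It is therefore at most $(1+\eta)t^2/2$ with probability $1-o(1)$.

Suppose that this bound holds, that $Y\le\ell$, and that $T\le t$. Since the packets are disjoint, all of them have returned and $\sum x_i=1$. Thus $\prod(1-q_i)\ge1/\ell$. It follows that $\sum q_i\le\ln\ell$. It also follows that $x_i\le t\ell/\rho$ for every $i$, because $1-q_i\le t/(\rho x_i)$.

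A packet with $q_i\le e^{-L}$ has $x_i\le(t-S_i)/(\rho L)$, and there are at most $e^L\ln\ell$ other packets. Therefore
$$1=\sum x_i\le 1-\eta^2+e^L(\ln\ell)\,t\ell/\rho=1-\eta^2+o(1),$$
which is impossible for large $\rho$. So $\mathbb P(T\le t)\to0$ uniformly over partitioning policies. Since $t^2=(1-\eta)(1-2\eta)\rho\ell$, letting $\eta\to0$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Put $\nu=n\mu$ and $a=\lambda/\nu=\rho/n$. Measure sizes in units of $1/n$, so that a packet of size $x\in(0,1]$ returns at rate $\nu/x$.

**Step 1: the full-size policy.** Under this policy, the workers form an M/M/∞ queue with rates $\lambda$ and $\nu$. Let $V(m,k)$ be the mean time to its $m$th departure, starting with $k$ customers, and set $V(0,k)=0$. For $m\ge1$,
$$\lambda[V(m,k+1)-V(m,k)]+k\nu[V(m-1,k-1)-V(m,k)]=-1.\tag{4}$$
Adding a customer can only advance the $m$th departure, so $V$ is nonincreasing in $k$. Considering only the initial customers shows that $k\nu V(1,k)\le1$. We claim that, for $m,k\ge1$,
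$$V(m+1,k)+V(m-1,k-1)\le2V(m,k-1).\tag{5}$$

Start the queue with $k-1$ customers. Let $\tau_j$ be the $j$th departure time and $K_j$ the number of customers just after it, with $\tau_0=0$ and $K_0=k-1$. Now add one initial customer with an independent service time $X$. The $(m+1)$th departure of the enlarged queue occurs at $\max\{\tau_m,\min(X,\tau_{m+1})\}$.

If $X\le\tau_m$, this time is $\tau_m$. Otherwise, by memorylessness, its conditional mean excess over $\tau_m$ is $V(1,K_m+1)$. Since $K_m+1\ge K_{m-1}$,
$$V(m+1,k)-V(m,k-1)\le\mathbb EV(1,K_{m-1})=\mathbb E[\tau_m-\tau_{m-1}],$$
which is (5).

**Step 2: optimality.** Extend $V(w,k)$ to real $w\in[0,n]$ by linear interpolation. Under an arbitrary coded policy, let $w$ be the total size still needed and $k$ the number of busy workers, with packet sizes $x_1,\dots,x_k$. For $k\ge1$, put
$$f(x)=V((w-x)^+,k-1)-V(w,k).$$
Skipping an allocation cannot lower the drift of $V(w,k)$. While $w>0$, this drift is therefore at least
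$$\lambda[V(w,k+1)-V(w,k)]+\nu\sum_{i=1}^k\frac{f(x_i)}{x_i}.\tag{6}$$
We show that (6) is at least $-1$.

First let $w=m+\theta$, with $m\ge1$ an integer and $0\le\theta<1$. Then $f$ is linear on $[0,\theta]$ and on $[\theta,1]$, and $f(0)\ge0$. Furthermore,
$$\frac{f(\theta)-\theta f(1)}{1-\theta}=(1-\theta)\big[V(m,k-1)-V(m,k)\big]+\theta\big[2V(m,k-1)-V(m+1,k)-V(m-1,k-1)\big],$$
which is nonnegative by monotonicity and (5). Thus $f(x)\ge xf(1)$ on $[0,1]$. Replacing each $f(x_i)/x_i$ by $f(1)$ turns (6) into a convex combination of the left sides of (4) at $m$ and $m+1$, which equals $-1$.

Next let $0<w<1$. Then $V(w,k)=wV(1,k)$ and $f(x)\ge-xV(1,k)$. By (4), the expression (6) is at least $-w-(1-w)k\nu V(1,k)\ge-1$.

The function $V$ is bounded, and the number of jumps by time $t$ is at most twice a Poisson variable. Dynkin's formula therefore gives
$$\mathbb E[T\wedge t]+\mathbb EV(w_{T\wedge t},k_{T\wedge t})\ge V(n,0).$$
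If $\mathbb ET<\infty$, the second term tends to zero as $t\to\infty$. Hence $T_C(n)=V(n,0)$.

**Step 3: evaluation.** The departures of an initially empty M/M/∞ queue form a Poisson process with mean function $\lambda\int_0^t(1-e^{-\nu s})\,ds=\Lambda(t)$ [12]. Thus $V(n,0)=\mathbb E\Lambda^{-1}(G_n)$.

Write $u=\nu t$ and $\phi=u-1+e^{-u}$, so that $\Lambda(t)=a\phi$ and $\lambda t=au$. The inequality $u\le\sinh u$ gives $\phi^2+2\phi\le u^2$. Comparing derivatives gives $(1-e^{-u})^2\le2\phi$, that is, $u\le\phi+\sqrt{2\phi}$. Hence
$$\sqrt{y^2+2ay}\le\lambda\Lambda^{-1}(y)\le y+\sqrt{2ay}.$$
Set $y=G_n$, and use $\mathbb EG_n=n$ and $\mathbb E\sqrt{G_n}=\sqrt{ng_n}$. The upper bound in (1) is immediate. The lower bound follows from Jensen's inequality for the Euclidean norm of $(G_n,\sqrt{2aG_n})$.

Jensen's inequality also gives $g_n\le1$. The bound $g_n\ge1-\frac1{4n}$ is Watson's inequality [13]. It holds because $ng_n/(n-\frac14)$ tends to 1 and is decreasing: its consecutive terms have ratio $1-1/(16n^3+12n^2)$. ∎

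## Appendix C: Proof of Theorem 3

Keep $\nu=n\mu$ and $a=\rho/n$, and put $z=\sqrt{2a}$. Call *stage $m$* the period during which $m$ segments are unfinished. Let $K_m$ be the total number of copies of these segments just before the stage ends. Let $d_m$ be the number of copies of the segment whose return ends it. Every allocation before $T$ is counted in exactly one $d_m$, so
$$\lambda T_L(n)=\sum_{m=1}^n\mathbb Ed_m.\tag{7}$$

Under LRF, the copy counts of the unfinished segments differ by at most one. The finishing segment is selected with probability proportional to its count. Given $K_m=K\ge1$, write $h=K/m$ and let $\theta$ be the fractional part of $h$. Then $d_m$ has conditional variance at most $\frac14$ and conditional mean
$$\bar d=h+\theta(1-\theta)/h.$$
In particular, $d_m=1$ when $K\le m$.

**Step 1: growth within a stage.** Suppose a stage starts with $k$ copies. When there are $j$ copies, allocations occur at rate $\lambda$ and the stage ends at rate $j\nu$. Hence $j\,\mathbb P(K_m>j)=a\,\mathbb P(K_m=j)$ for $j\ge k$, and
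$$\mathbb E[K_m(K_m-1)]-k(k-1)=\sum_{j\ge k}2j\,\mathbb P(K_m>j)=z^2.\tag{8}$$

**Step 2: loss between stages.** Let $m\ge2$ and $r=1-1/m$. Given $K_m=K$, the next stage starts with $K'=K-d_m$ copies. We claim that
$$\mathbb E[K'(K'-1)\mid K]\le r^2K(K-1).\tag{9}$$
If $K\le m$, the left side is $K(K-1)(1-2/K)$, and $1-2/K\le r^2$. If $K>m$, then $K'$ has conditional mean in $[0,rK]$ and variance at most $\frac14$, and $rK\ge1$. The left side is then at most
$$(rK)^2-rK+\tfrac14=r^2K(K-1)-rh+\tfrac14 .$$
Since $rh\ge\frac12$, this proves (9).

Stage $n$ starts with no copies. Downward induction using (8) and (9) gives
$$\mathbb E[K_m(K_m-1)]\le m^2z^2s_m.\tag{10}$$

**Step 3: copies per segment.** Let $\varphi(d)=(d-1)(d+1-1/m)$. We claim that $\varphi(\bar d)\le K(K-1)/m^2$.

For $K\le m$, the left side is zero. For $K>m$, put $e=\bar d-h\in[0,\frac14]$. The claim becomes
$$2\theta(1-\theta)+e(e-1/m)\le1-1/m.$$
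The left side is $0$ for $m=1$, at most $\frac12$ for $m=2$, and at most $\frac9{16}$ for $m\ge3$. The claim follows.

Jensen's inequality and (10) now give $\varphi(\mathbb Ed_m)\le z^2s_m$. Since $D_m$ is the larger root of $\varphi(d)=z^2s_m$, we have $\mathbb Ed_m\le D_m$. With (7), this proves the first inequality in (2).

**Step 4: summation.** From $\varphi(D_m)=z^2s_m$ and $D_m\ge1$, we get $D_m-1\le z\sqrt{s_m}$. Consequently,
$$D_m^2=1+\frac{D_m-1}m+z^2s_m\le1+\frac{z\sqrt{s_m}}m+z^2s_m.\tag{11}$$
The second inequality in (2) is equivalent to
$$\Big(\sum_mD_m\Big)^2\le\frac{\pi^2}4\Big(n^2+\big(n-\tfrac14\big)z^2\Big).\tag{12}$$
For $n=1$, this follows from $D_1^2\le1+z+z^2\le\frac32(1+z^2)$.

For $n\ge2$, put
$$N=n+\tfrac12,\quad x_m=m-\tfrac12,\quad y_m=n-x_m,\quad p_m=\sqrt{x_m/y_m},\quad P=\sum_m(x_my_m)^{-1/2}.$$
By symmetry, $\sum p_m=\sum p_m^{-1}=nP/2$. Telescoping $j^{-2}\le(j-\frac12)^{-1}-(j+\frac12)^{-1}$ gives $s_m\le(y_m+\frac12)/(Nx_m)$. Hence
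$$\sum_m p_ms_m\le\frac{(n+1)P}{2N}\le\frac{NP}{2n},\qquad \sum_m\frac{p_m\sqrt{s_m}}m\le H_n\sqrt{\frac2N}\le\sqrt2 .$$
The last step uses $H_n^2\le n+\frac12$. This is checked directly for $n\le3$, and $H_n^2-H_{n-1}^2=(H_n+H_{n-1})/n\le1$ for $n\ge4$.

By the Cauchy–Schwarz inequality and (11),
$$\Big(\sum D_m\Big)^2\le\sum p_m^{-1}\sum p_mD_m^2\le\frac{P^2}4(n^2+Nz^2)+\frac{Pnz}{\sqrt2}.$$
Suppose that $P\le\pi\sqrt{1-\varepsilon}$ for some $\varepsilon>0$. Then (12) follows if
$$\varepsilon n^2-\frac{2\sqrt{2(1-\varepsilon)}}{\pi}\,nz+\big(\varepsilon N-\tfrac34\big)z^2\ge0.$$
By the discriminant test, it suffices that
$$\pi^2\varepsilon^2N\ge2+\big(\tfrac34\pi^2-2\big)\varepsilon.\tag{13}$$

For $n=2$, we have $P^2=16/3$. Take $\varepsilon=1-16/(3\pi^2)$. The left side of (13) exceeds $5.2$, and the right side is below $4.5$.

For $n\ge3$, put $t=n^{-1/2}$. The number $P$ is a midpoint sum for the convex function $(x(n-x))^{-1/2}$, whose integral over $(0,n)$ is $\pi$. On every unit cell, the midpoint value is at most the integral. On each of the two end cells, the deficit is
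$$2\arcsin t-\frac{\sqrt2\,t}{\sqrt{1-t^2/2}}\ \ge\ 2t+\frac{t^3}3-\sqrt2\,t\Big(1+\frac{t^2}3\Big)\ \ge\ 0.53\,t\ >\ \frac{\pi t}6,$$
where we used $t^2\le\frac13$. Thus $P\le\pi(1-t/3)$, and we may take $\varepsilon=\frac{2t}3(1-\frac t6)\le0.35$. The right side of (13) is then below $3.9$. The left side equals
$$\frac{4\pi^2}9\Big(1-\frac t6\Big)^2\Big(1+\frac{t^2}2\Big)\ge\frac{4\pi^2}9\Big(1-\frac t3+\frac{t^2}3\Big)\ge\frac{4\pi^2}9\cdot\frac{11}{12}>4 .$$
This proves (2). Comparing it with (1) gives $T_L(n)\le\frac\pi2T_C(n)$. ∎

## Appendix D: Proof of Theorem 4

Choose time units with $\lambda\mu=2$. We must show that every uncoded policy has $\mathbb ET\ge\frac\pi2(1-2n^{-1/4})$. At least $n$ allocations are needed, so $\mathbb ET\ge n/\lambda=n\mu/2$. We may therefore assume that $\mu<\pi/n$.

**Step 1: two weight functions.** Fix a deadline $\tau\in(0,\pi/2)$ and put $c=\tau+\cot\tau$. On $[0,\tau]$, define
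$$v=1-(c-t)\tan t,\qquad\beta=v\sec^2t,\qquad\alpha=4\beta\tan t-\beta'=(2v\tan t-v')\sec^2t .$$
Differentiation gives $v''=2v\sec^2t$, and hence $\alpha'=4\beta\tan^2t$. Therefore, for every real $h$,
$$\alpha'-\beta'h-h(\alpha-\beta h)=\beta\,(h-2\tan t)^2.\tag{14}$$

The function $t+\cot t$ decreases to $\pi/2$ on $(0,\pi/2)$. For $0<t\le\tau$, this gives
$$\cot t\ge c-t\ge\pi/2-t\ge\sin t\cos t,$$
so $0\le\beta\le1$. Consequently, $\alpha$ is nondecreasing, from $\alpha(0)=c>0$ to $\alpha(\tau)=1/(\sin\tau\cos\tau)$.

Finally, $\beta(\tau)=0$ and $(\alpha\cos^2t-\beta\sin2t)'=-2\beta$. Integrating gives
$$2\int_0^\tau\beta\,dt=c-\cot\tau=\tau.\tag{15}$$

**Step 2: a potential.** Let $U_t$ be the part of the task not covered by returned packets at time $t$, and let $A_i$ be the $i$th packet. A point $x\in U_t$ is being completed at rate
$$h_t(x)=\sum_{i\text{ running}}\frac{\mu}{|A_i|}\,\mathbf 1\{x\in A_i\}.$$
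Define
$$\psi_t(x)=\big(\alpha(t)-\beta(t)h_t(x)\big)^+,\qquad Z_t=\int_{U_t}\psi_t(x)\,dx .$$
Then $0\le\psi_t\le\alpha(\tau)$ and $Z_0=c$. Moreover, $Z_\tau=0$ on the event $\{T\le\tau\}$. The potential changes in three ways.

1. Between events, its derivative is $\int_{U_t\cap\{\psi_t>0\}}(\alpha'-\beta'h_t)\,dx$ for almost every $t$.
2. An allocation at time $t$ raises $h_t$ by $\mu/|A|$ on the chosen packet $A$. It therefore lowers $Z$ by at most $\mu\beta(t)$, whatever packet is chosen.
3. The return of packet $i$ removes $A_i$ from $U$ and leaves $h$ unchanged elsewhere. It lowers $Z$ by $J_i=\int_{A_i\cap U_{t-}}\psi_{t-}\,dx$. Packet $i$ returns at rate $\mu/|A_i|$, so the compensator of these losses has rate $\int_{U_t}h_t\psi_t\,dx$.

By (14), the derivative in item 1 is at least the compensator rate in item 3. Define the martingale values
$$M_1=\mu\sum_{S_i\le\tau}\beta(S_i)-2\int_0^\tau\beta\,dt,\qquad M_2=\sum_{i\text{ returned by }\tau}J_i-\int_0^\tau\!\!\int_{U_t}h_t\psi_t\,dx\,dt .$$
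Adding up the changes and using (15), we obtain the pathwise inequality
$$Z_\tau\ge\cot\tau-M_1-M_2.\tag{16}$$

**Step 3: fluctuations.** Since $0\le\beta\le1$ and $\mu<\pi/n$,
$$\mathbb EM_1^2=\lambda\mu^2\int_0^\tau\beta^2dt\le\mu\tau\le\frac{\pi^2}{2n}.$$
The sets removed from $U$ are disjoint, and each has size at most $1/n$. Thus $J_i\le\alpha(\tau)/n$ and $\sum J_i\le\alpha(\tau)$, which gives
$$\mathbb EM_2^2=\mathbb E\sum J_i^2\le\frac{\alpha(\tau)^2}n .$$
Almost surely, the two martingales have no common jumps, so they are orthogonal. By (16) and Chebyshev's inequality,
$$\mathbb P(T\le\tau)\le\frac{\tan^2\tau}n\Big(\alpha(\tau)^2+\frac{\pi^2}2\Big)\le\frac{1+\pi^2/8}{n\cos^4\tau}\le\frac9{4n\cos^4\tau}.$$

**Step 4: integration.** Use $\cos\tau\ge1-2\tau/\pi$ and substitute $s=1-2\tau/\pi$. Then
$$\mathbb ET\ge\int_0^{\pi/2}\mathbb P(T>\tau)\,d\tau\ge\frac\pi2\left(1-\int_0^\infty\min\Big\{1,\frac9{4ns^4}\Big\}ds\right)=\frac\pi2\left(1-\frac43\Big(\frac9{4n}\Big)^{1/4}\right).$$
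Since $\frac43(9/4)^{1/4}<2$, the theorem follows on restoring the time unit $\sqrt{2/(\lambda\mu)}$. ∎
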